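# The cost of identical coefficient matrices in splitting iterations for complex symmetric linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many splitting iterations for $(W+iT)x=b$ solve $k$ subsystems per sweep, each with a real linear combination of $W$ and $T$ as its coefficient matrix. We ask how many solves are needed to reach the same spectral radius, on the same matrix, when only one combination is factorized. For every nonsingular $W+iT$, every such iteration with spectral radius at most $1/2$ is matched by an iteration with one real coefficient matrix and $\lceil 6k(2+\ln k)\rceil$ steps. The order $k\ln k$ is sharp. For all large $k$ we construct a complex symmetric matrix on which a $k$-step iteration has spectral radius at most $e^{-\sqrt k}$, while all iterations with a fixed number of distinct real combinations stagnate for a constant times $k\ln k$ steps. If $W$ and $T$ are symmetric and $T$ is positive semi-definite, then $2k-1$ steps lose at most a factor $2$ in the spectral radius. If $W$ and $T$ are symmetric and all the coefficient matrices are positive definite, then $k$ steps lose nothing.

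2020 *Mathematics Subject Classification.* Primary 65F10; Secondary 41A20, 30C85.

*Keywords.* Complex symmetric linear systems, ICCRI method, spectral radius, repeated pole, Green function.

## 1. Motivation and construction of schemes with identical coefficient matrices

We study the linear system

$$Ax:=(W+iT)x=b,\tag{1}$$

where $W,T\in\mathbb R^{n\times n}$, $b\in\mathbb C^n$ and $A$ is nonsingular. In applications $W$ and $T$ are symmetric and often semi-definite. We assume these properties only where we state them.

A large family of methods reduces (1) to subsystems with real coefficient matrices $\alpha W+\beta T$. It includes the PMHSS method with $V=W$ [1], the scale-splitting method [2] and its two-step versions [3, 4]. The CRI method of Wang et al. [5] is the case $\beta=\alpha$ of the GCRI method [6],

$$\begin{cases}(\alpha T+W)x^{(l+\frac12)}=(\alpha-i)Tx^{(l)}+b,\\ (\beta W+T)x^{(l+1)}=(\beta+i)Wx^{(l+\frac12)}-ib,\end{cases}\tag{2}$$

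which in general needs two factorizations. Xiao and Zhang [7] introduced the ICCRI method

$$\begin{cases}(\alpha W+T)x^{(l+\frac12)}=(1-\alpha i)Tx^{(l)}+\alpha b,\\ (\alpha W+T)x^{(l+1)}=(\alpha+i)Wx^{(l+\frac12)}-ib,\end{cases}\tag{3}$$

which needs only one. For positive definite $W$ and positive semi-definite $T$, they showed that ICCRI is at least as fast as CRI when both use quasi-optimal parameters.

A factorization usually costs much more than a solve. Their comparison therefore raises a general question: how much can distinct coefficient matrices ever gain on a given system? To formulate it, put

$$\bar A=W-iT,\qquad U=A^{-1}\bar A,\qquad P(\sigma)=\bar A-\sigma A=A(U-\sigma I).$$

Up to scalar factors, the real combinations of $W$ and $T$ are the matrices $P(\sigma)$ with $\sigma$ on the unit circle $\mathbb T$, because

$$P_\theta:=\cos\theta\,W+\sin\theta\,T=\tfrac12e^{i\theta}P(-e^{-2i\theta}).\tag{4}$$

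**The $k$-step splitting scheme:** Fix $a_1,\dots,a_k\in\mathbb C$ and shifts $\sigma_1,\dots,\sigma_k\in\mathbb C\setminus sp(U)$. Given $x^{(l)}$, obtain $x^{(l+1)}$ from

$$P(\sigma_j)x^{(l+\frac jk)}=P(a_j)x^{(l+\frac{j-1}k)}+(a_j-\sigma_j)b,\qquad j=1,\dots,k.\tag{5}$$

Its iteration matrix is $r(U)$, where

$$r(z)=\prod_{j=1}^k\frac{z-a_j}{z-\sigma_j},\qquad r(\infty)=1.\tag{6}$$

We identify the scheme with $r$. It is *real* if all its shifts lie on $\mathbb T$. It has identical coefficient matrices if it has a single shift. Both (2) and (3) are real two-step schemes with numerator $z^2-1$.

The form (6) also covers accelerated methods. Suppose that $P(\sigma_j)y_j$ is any linear combination of $b-Ax^{(0)}$ and the vectors $Wy_l$, $Ty_l$ with $l<j$. Let $e$ be the initial error. Since $A^{-1}W$ and $A^{-1}T$ are affine functions of $U$, induction gives

$$y_j=h_j(U)\prod_{l\le j}(U-\sigma_lI)^{-1}e,\qquad \deg h_j<j.$$

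Correcting $x^{(0)}$ by a combination of $y_1,\dots,y_k$ thus leaves an error $r(U)e$ with $r$ as in (6). This applies to Chebyshev acceleration and to flexible GMRES [8] with preconditioners $P(\sigma_j)$. We do not consider methods that use a third matrix, as in $\alpha I+W$, or that treat the real and imaginary parts of $x$ separately.

Suppose that a real $k$-step scheme has spectral radius at most $\varepsilon<1$. We show that a real scheme with a single shift achieves the following.

| Assumptions | Steps | Spectral radius |
|---|---|---|
| $\varepsilon\le 1/2$ | $\lceil 6k(2+\ln k)\rceil$, and this order is sharp | $\le\varepsilon$ |
| $W,T$ symmetric, $T$ positive semi-definite | $2k-1$ | $\le 2\varepsilon$ |
| $W,T$ symmetric, all coefficient matrices positive definite | $k$ | $\le\varepsilon$ |

In each case the new scheme is determined by the parameters of the old one and by $\varepsilon$. No further information about $A$ is used.

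Repeated poles have been studied before from other points of view. For a fixed regular spectral enclosure, the classical theory of Walsh [9] gives the convergence factor as the number of steps tends to infinity, and this factor is optimized by a repeated pole at a maximum point of a Green function. That limit does not say how many steps are needed before the factor is attained. Approximations of $e^{-x}$ with a repeated real pole are treated in [10, 11], and pole selection for rational Krylov methods is surveyed in [12].

The work closest to our upper bounds is that of Widom [13] and of Christiansen, Simon and Zinchenko [14]. They estimate extremal polynomials by the sum of the critical values of a Green function; see [15] for rational functions on real sets. We use this idea. The new points are an estimate of that sum in terms of the degree of $r$ when its poles lie on a connected set, and a construction showing that the resulting logarithm is necessary. We know of no earlier finite-step comparison that holds for all matrices and all real shifts.

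Section 2 proves the general upper bound. Section 3 treats semi-definite systems and compares (2) with (3). Section 4 constructs the extremal examples, and Section 5 contains concluding remarks. Exact arithmetic is assumed throughout.

## 2. Convergence properties of schemes with a single shift

We write $g_\Omega(z,\zeta)$ for the Green function of a domain $\Omega$ of the Riemann sphere, extended by zero outside $\Omega$. Its basic properties can be found in [16]. The next theorem allows any connected set $\Gamma$ of admissible shifts. Real schemes correspond to $\Gamma=\mathbb T$.

**Theorem 2.1.** *Assume that a $k$-step scheme $r$ has its shifts in a compact connected set $\Gamma\subset\mathbb C$, and that $\rho(r(U))\le\varepsilon$ with $0<\varepsilon\le1/2$.*

*(i) For $0<\delta\le1/4$ there is $\tau\in\Gamma\setminus sp(U)$ such that, for every integer $m\ge k(1+\ln k)$, some $m$-step scheme $\tilde r$ with the single shift $\tau$ satisfies*

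$$\rho(\tilde r(U))\le\frac{16k^2}{\delta}\,(e^\delta\varepsilon)^{m/k-1-\ln k}.\tag{7}$$

*(ii) For integers $j\ge1$ and $m\ge jk+k(11+6\ln k+3\ln j)$, some $m$-step scheme with a single shift in $\Gamma$ satisfies $\rho(\tilde r(U))\le\varepsilon^j$. In particular, $m=\lceil6k(2+\ln k)\rceil$ gives $\rho(\tilde r(U))\le\varepsilon$.*

*These schemes depend on $A$ only through $r$ and $\varepsilon$.*

*Proof.* The compact set $E=\{z:|r(z)|\le\varepsilon\}$ contains $sp(U)$, and we bound $\tilde r$ on all of $E$. After cancellation of common factors, the degree of $r$ lies between $1$ and $k$.

*Step 1: a level curve.* Put $\eta=\delta/(4k)$. The function $r$ has at most $2k-2$ critical values. Hence there is $\varepsilon'$ such that the annulus $\varepsilon'e^{-\eta}<|w|<\varepsilon'e^{\eta}$ contains no critical value and lies in $\varepsilon<|w|<e^\delta\varepsilon$. This annulus does not contain $r(\infty)=1$.

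Let $|r(z)|=\varepsilon'$. The local inverse of $\ln r$ extends to a univalent analytic function on the disc of radius $\eta$ about $\ln r(z)$, and its image avoids $E$. Koebe's one-quarter theorem gives $|z-\zeta|\ge\frac\eta4|r(z)/r'(z)|$ for $\zeta\in E$. The integral of $|r'/r|$ over the level set is at most $2\pi k$, so

$$\frac1{2\pi}\int_{|r|=\varepsilon'}\frac{|dz|}{|z-\zeta|}\le\frac{4k}{\eta}=\frac{16k^2}{\delta},\qquad\zeta\in E.\tag{8}$$

*Step 2: the shift.* Let $\Omega$ be the component of $\{|r|>\varepsilon'\}$ that contains $\infty$. It is bounded by at most $k$ disjoint analytic Jordan curves, because $r$ maps each curve onto the circle $|w|=\varepsilon'$. Put

$$g=g_\Omega(\cdot,\infty),\qquad u=\ln|r/\varepsilon'|,\qquad\gamma=\max_\Gamma g=g(\tau).$$

In $\Omega$, the function $u$ is the sum of $g_\Omega(\cdot,\sigma)$ over the poles $\sigma\in\Omega$ of $r$, counted with multiplicity. By the symmetry of the Green function,

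$$0<\ln(1/\varepsilon')=u(\infty)\le k\gamma.\tag{9}$$

Thus $\tau\in\Omega$, and in particular $\tau\notin E$.

*Step 3: the critical values of $g$.* The function $h=2\,\partial g/\partial z$ is analytic in $\Omega$, and $h(z)\sim1/z$ at infinity. We claim that its finite zeros $c$, counted with multiplicity, satisfy

$$\sum_c g(c)\le k\gamma(1+\ln k).\tag{10}$$

For a noncritical value $t>0$, the set $\{g\le t\}$ consists of $N(t)$ closed Jordan domains. Each of them contains a boundary curve of $\Omega$, so $N(t)\le k$. Along each positively oriented curve of $\{g=t\}$ we have $h\,dz=i|h|\,|dz|$, so $\arg h$ decreases by $2\pi$. By the argument principle, $h$ has $N(t)-1$ finite zeros in $\{g>t\}$. Therefore

$$\sum_cg(c)=\int_0^\infty(N(t)-1)\,dt.$$

Now let $t>\gamma$. Since $\Gamma$ is connected, it lies in one component of $\{g\le t\}$. Any other component $Q$ contains no pole of $r$. Both $u$ and $g$ are then harmonic in $Q\cap\Omega$ and vanish on $Q\cap\partial\Omega$. With normals pointing towards increasing $g$, Green's identity gives

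$$\int_{\partial Q}u\,\partial_ng\,|dz|=t\int_{\partial Q}\partial_nu\,|dz|=t\int_{Q\cap\partial\Omega}\Big|\frac{r'}r\Big|\,|dz|\ge2\pi t.$$

On the other hand, $u$ is positive and harmonic on $\{g\ge t\}$, including at infinity. Hence

$$\int_{g=t}u\,\partial_ng\,|dz|=2\pi u(\infty)\le2\pi k\gamma.$$

It follows that $N(t)-1\le k\gamma/t$ for $t>\gamma$. Being an integer, $N(t)-1$ vanishes for $t>k\gamma$. Integrating over $(0,\gamma)$ and $(\gamma,k\gamma)$ proves (10).

*Step 4: duality.* The $m$-step schemes with the single shift $\tau$ are exactly the functions $1+\sum_{l=1}^mc_l(z-\tau)^{-l}$. Let $d$ be their least maximum modulus on $E$. We may assume that $d>0$. By the Hahn–Banach theorem, there is a complex measure $\mu$ on $E$ of total variation $1$ such that

$$\mu(E)=d,\qquad\int(\zeta-\tau)^{-l}\,d\mu(\zeta)=0\quad(1\le l\le m).$$

Its Cauchy transform $C(z)=\int(z-\zeta)^{-1}d\mu(\zeta)$ has a zero of order at least $m$ at $\tau$, and $C/h$ equals $d$ at infinity. Consequently,

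$$\ln|C/h|+m\,g_\Omega(\cdot,\tau)-\sum_cg_\Omega(\cdot,c)$$

is subharmonic in $\Omega$. The harmonic measure of $\Omega$ at infinity is $d\omega=|h|\,|dz|/(2\pi)$. Jensen's inequality and (8) give

$$\ln d+m\gamma-\sum_cg(c)\le\int_{\partial\Omega}\ln\Big|\frac Ch\Big|\,d\omega\le\ln\Big(\frac1{2\pi}\int_{\partial\Omega}|C|\,|dz|\Big)\le\ln\frac{16k^2}\delta.$$

Together with (9), (10) and $\varepsilon'\le e^\delta\varepsilon$, this proves (i).

For (ii), take $\delta=1/(4j)$. Then $(e^\delta\varepsilon)^j=e^{1/4}\varepsilon^j$ and $e^\delta\varepsilon\le e^{-0.443}$. The right-hand side of (7) is at most

$$64e^{1/4}jk^2\,e^{-0.443(10+5\ln k+3\ln j)}\,\varepsilon^j\le\varepsilon^j.\qquad\square$$

If $\rho(r(U))=0$, one simply keeps the numerator of $r$ and replaces every shift by $\sigma_1$. The theorem also gives a comparison with methods that choose their shifts adaptively.

**Corollary 2.2.** *Assume that $\bar AA^{-1}$ has a nonsingular eigenvector matrix $X$, and that the initial residual is $Xy$ with all $y_l\ne0$. Let $k$ steps of flexible GMRES, preconditioned by arbitrary nonsingular real combinations of $W$ and $T$, produce the residual $d_k$. Then there is one real combination for which $\lceil6k(2+\ln k)\rceil$ steps of right-preconditioned GMRES produce a residual of norm at most*

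$$2\,\|X\|_2\|X^{-1}\|_2\,\frac{\|y\|_2}{\min_l|y_l|}\,\|d_k\|_2.$$

*Proof.* Since $\bar AA^{-1}=AUA^{-1}$, we have $d_k=r(\bar AA^{-1})Xy$ for a real $k$-step scheme $r$. Hence

$$\rho(r(U))\le\varepsilon:=\|X^{-1}\|_2\|d_k\|_2/\min_l|y_l|.$$

GMRES with preconditioner $P(\tau)$ minimizes the residual over all schemes with the single shift $\tau$. If $\varepsilon\le1/2$, Theorem 2.1 and the observation following it give the bound $\varepsilon\|X\|_2\|y\|_2$. If $\varepsilon>1/2$, the initial residual already has norm at most $2\varepsilon\|X\|_2\|y\|_2$. $\square$

**Remark 2.3.** Connectedness of $\Gamma$ cannot be dropped, so $\tau$ cannot always be chosen among the original shifts. Take $r(z)=(z^2-e^{4it})/(z^2-1)$ with $t>0$ small. Choose a diagonal $A$ for which $U$ has the eigenvalues $\pm e^{i\varphi}$, where $\varphi$ runs through $m+1$ equally spaced points of $[2t,3t]$. Then $\rho(r(U))\le1/2$.

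An $m$-step scheme with the single shift $1$ is a polynomial in $t/(z-1)$ with constant term $1$. If its modulus is at most $1$ at the eigenvalues near $1$, its coefficients stay bounded as $t\to0$. It then tends to $1$ at the eigenvalues near $-1$. The same holds for the shift $-1$, and $m$ is arbitrary.

## 3. Semi-definite systems and comparison with the CRI method

When $T$ is semi-definite, the logarithm disappears. The matrix $W$ and the coefficient matrices may still be indefinite.

We use the following facts from [14, (1.3), Theorems 2.2 and 2.4]. Let $F\subset\mathbb R$ be a finite union of nondegenerate compact intervals. Let $p_m$ be its Chebyshev polynomial of degree $m$, which is real, scaled so that $\max_F|p_m|=1$. Put $F_m=p_m^{-1}([-1,1])$.

- The set $F_m$ contains $F$ and lies in the convex hull of $F$.
- The equilibrium measure $\nu$ of $F_m$ gives mass at most $1/m$ to each bounded gap of $F$.
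- The Green function of the complement of $F_m$ with pole at infinity is $g_m=\frac1m\ln\big|p_m+\sqrt{p_m^2-1}\big|$.

**Theorem 3.1.** *Assume that $W$ and $T$ are symmetric and that $T$ is positive semi-definite. Let a real $k$-step scheme satisfy $\rho(r(U))\le\varepsilon$ with $0<\varepsilon<1$. Then for every $m\ge k$ there is a real $m$-step scheme with a single shift such that*

$$\rho(\tilde r(U))\le2\varepsilon^{(m-k+1)/k}.$$

*In particular, $2k-1$ steps give spectral radius at most $2\varepsilon$.*

*Proof.* Let $\bar Av=zAv$ with $v\ne0$. Since $v^*\bar Av=\overline{v^*Av}$, either $|z|=1$ or $v^*Av=0$. In the second case $Tv=0$, and so $z=1$. Thus $sp(U)\subset\mathbb T$.

Choose $\varepsilon'\in(\varepsilon,1)$ that is not a critical value of $|r|$ on $\mathbb T$, and let $E=\{z\in\mathbb T:|r(z)|\le\varepsilon'\}$. This set contains $sp(U)$, and it is not all of $\mathbb T$ because $r$ has a pole there. Its endpoints are zeros of a nonzero trigonometric polynomial of degree at most $k$. Hence $E$ consists of at most $k$ nondegenerate arcs.

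Let $\Omega$ be the complement of $E$ in the sphere. Let $g_\Omega(\cdot,\infty)$ attain its maximum $\gamma$ over $\mathbb T$ at $\tau$. By the maximum principle, $\ln|r/\varepsilon'|$ is at most the sum of $g_\Omega(\cdot,\sigma)$ over the poles of $r$. Evaluating at infinity gives $\ln(1/\varepsilon')\le k\gamma$.

The map $\xi=i(z+\tau)/(z-\tau)$ sends $\tau$ to $\infty$ and $\infty$ to $i$. It sends $E$ to a set $F\subset\mathbb R$ with at most $k-1$ bounded gaps. Let $G$ be the Green function of the complement of $F$. Then $G(i,\infty)=\gamma$, and $G(i,y)\le\gamma$ for real $y$.

We now follow the gap argument of [14]. The function $G(\cdot,\infty)-g_m$ is the Green potential of the restriction of $\nu$ to $F_m\setminus F$. Therefore

$$\gamma-g_m(i)=\int_{F_m\setminus F}G(i,y)\,d\nu(y)\le\frac{k-1}m\,\gamma.$$

With $w=p_m(i)$ and $a=(m-k+1)/k$, we obtain

$$\tfrac12(|1+w|+|1-w|)=\cosh(m\,g_m(i))\ge\cosh(a\ln(1/\varepsilon')).$$

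Choose $\omega_\pm\in\mathbb T$ with $\omega_\pm(1\pm w)=|1\pm w|$, and set

$$\tilde r(z)=\frac{\omega_+(1+p_m(\xi))+\omega_-(1-p_m(\xi))}{|1+w|+|1-w|}.$$

This is an $m$-step scheme with the single shift $\tau$. Its numerator has modulus at most $2$ on $E$. Hence $|\tilde r|\le2(\varepsilon')^a/(1+(\varepsilon')^{2a})$ on $E$, which is less than $2\varepsilon^a$ when $\varepsilon'$ is close enough to $\varepsilon$. $\square$

For positive definite coefficient matrices, an elementary convexity argument shows that nothing is lost.

**Proposition 3.2.** *Assume that $W$ and $T$ are symmetric, and that the coefficient matrices of $r$ are multiples of positive definite matrices $P_{\theta_1},\dots,P_{\theta_k}$. Then there is a positive definite $P_\theta$ such that the scheme $\tilde r$ with the same numerator and the single shift $-e^{-2i\theta}$ satisfies*

$$\|\tilde r(U)e\|_H\le\|r(U)e\|_H$$

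*for every $e\in\mathbb C^n$ and every positive definite real combination $H$ of $W$ and $T$. Here $\|e\|_H^2=e^*He$. Moreover, $\rho(\tilde r(U))\le\rho(r(U))$.*

*Proof.* Since $P_{\theta_1}$ is positive definite, there is a real nonsingular $X$ with $X^TAX=\operatorname{diag}(e^{i\varphi_l})$. Then $X^{-1}UX=\operatorname{diag}(e^{-2i\varphi_l})$, the matrix $X^THX$ is diagonal, and $\cos(\varphi_l-\theta_j)>0$ for all $j,l$.

Choose the angles so that $|\varphi_l-\theta_1|<\pi/2$ and $|\theta_j-\varphi_1|<\pi/2$. Then $|\varphi_l-\theta_j|<3\pi/2$, and positivity of the cosine gives $|\varphi_l-\theta_j|<\pi/2$. Let $\theta$ be the mean of the $\theta_j$. By (4) and the concavity of $\ln\cos$,

$$\prod_{j=1}^k|e^{-2i\varphi_l}-\sigma_j|=\prod_{j=1}^k2\cos(\varphi_l-\theta_j)\le\big(2\cos(\varphi_l-\theta)\big)^k.$$

Thus $|\tilde r|\le|r|$ at every eigenvalue of $U$, which proves both claims. $\square$

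**Remark 3.3.** Let $W$ be positive definite and $T$ positive semi-definite. By Proposition 3.2, the GCRI method with any $\alpha,\beta>0$ is dominated, for every such system and every starting vector, by the ICCRI method with parameter

$$\cot\tfrac12(\arctan\alpha+\operatorname{arccot}\beta).$$

For $\beta=\alpha$ this parameter is $1$. So the quasi-optimal CRI parameter $\alpha_*=1$ of [7] minimizes the spectral radius itself.

## 4. Extremal examples

We now show that the order $k\ln k$ in Theorem 2.1 is necessary. The spectrum will consist of many tiny clusters. A scheme with many shifts needs exactly one zero for each cluster. For a scheme with few shifts, the required numbers of zeros vary and must be rounded up to integers. The barrier in Lemma 4.4 measures the accumulated cost of this rounding.

Let $k$ be large, let $c_0>0$ be a small absolute constant, and put

$$\ell=\lfloor c_0\sqrt{\ln k}\rfloor,\quad D=6\ell^2,\quad N=\lfloor(ke^{-D}/\ell)^{1/3}\rfloor,\quad L=N^3,\quad H=Le^D.$$

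Then $k/2\le H\ell\le k$. The letter $B$ denotes positive quantities bounded by $e^{CD}$, where $C$ is absolute and independent of $c_0$. Its value may change from line to line. We fix $c_0$ so small that $L\ge3\sqrt k$ and that each of the finitely many such bounds below is at most $N^{1/4}$.

We identify $z\ne0$ with a point $w=s+it$ of a cylinder by

$$z=e^{\pi w/\ell},\qquad t\in\mathbb R/2\ell\mathbb Z.$$

Distances, areas and Laplacians refer to $w$, while rational functions are written in $z$. The unit circle is $\{s=0\}$. Divide the band $S=\{|s|\le D\}$ into $4D\ell N^2$ square cells $Q$ of side $1/N$. For a measure $\mu$ on $S$, put

$$V\mu(z)=\int\ln|1-\zeta/z|\,d\mu(\zeta).$$

If a continuous function $v$ is supported in $S$ and $\Delta v$ is a measure, then $\Delta v$ has total mass zero and $v=V(\Delta v/2\pi)$.

**Example 4.1.** Let $u=\max(He^{-|s|},L)$. Then $\Delta u/2\pi=\mu_+-\mu_-$. The measure $\mu_+$ has area density $u/2\pi$ on $S$ and linear density $L/2\pi$ on $\{|s|=D\}$. The measure $\mu_-$ is uniform on the unit circle. Both have mass $2H\ell/\pi$, and

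$$V\mu_+-V\mu_-=u-L.\tag{11}$$

In each cell $Q$, divide the median parallel to the $t$-axis into $\lceil\mu_+(Q)\rceil$ equal parts, and call their midpoints *centres*. The number of centres is

$$k'\le2k/\pi+4D\ell N^2\le k-2.$$

Distinct centres are at least $N^{-4}$ apart, and each is at least $1/(2N)$ from the unit circle. To each centre $a$ attach the *cluster* of $N$ points with $w$-coordinates

$$a+ij\varrho_a\quad(j=1,\dots,N),\qquad\varrho_a=\exp\big(-u(a)-N^{5/2}\big).$$

Let $\Lambda$ consist of all the clusters and the two points $z_*=e^{L/2}$ and $1/z_*$.

The set $\Lambda$ avoids $\mathbb T$ and is invariant under $z\mapsto1/\bar z$. For each pair $\{z,1/\bar z\}$, write $z=(1-i\lambda)/(1+i\lambda)$ and take

$$W_z=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad T_z=\begin{bmatrix}\operatorname{Re}\lambda&\operatorname{Im}\lambda\\ \operatorname{Im}\lambda&-\operatorname{Re}\lambda\end{bmatrix}.$$

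The matrix $W_z^{-1}T_z$ is normal, with eigenvalues $\lambda,\bar\lambda\ne\pm i$. Let $A$ be the direct sum of the blocks $W_z+iT_z$. Then $A$ is nonsingular and complex symmetric, its order is at most $k^2$, and $U$ is normal with $sp(U)=\Lambda$.

**Theorem 4.2.** *There is an absolute constant $c>0$ such that, for all sufficiently large $k$, the matrix of Example 4.1 has the following properties.*

*(i) Some real $k$-step scheme satisfies $\rho(r(U))\le e^{-\sqrt k}$.*

*(ii) If $1\le f\le(\ln k)^{1/3}$, then every real scheme with at most $f$ distinct shifts and at most $cf^{-3}k\ln k$ steps satisfies $\rho(\tilde r(U))\ge1-e^{-\sqrt k}$.*

The proof needs two lemmas. The first is a crude form of the standard discretization of logarithmic potentials. Call a positive measure $\mu$ on $S$ *tame* if every disc of radius $\varrho$ has mass at most $BL\varrho$. Say that a finite set $Y\subset S$ *samples* $\mu$ if

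$$\sum_Q|\#(Y\cap Q)-\mu(Q)|\le BN^2.$$

**Lemma 4.3.** *If $Y$ samples a tame measure $\mu$, then for every $z\in S$,*

$$\Big|{\sum_{\zeta\in Y}}'\ln|1-\zeta/z|-V\mu(z)\Big|\le BN^2\ln N,$$

*where the prime omits the points at distance less than $N^{-5}$ from $z$.*

*Proof.* Let $d$ be the distance from $\zeta$ to $z$. On $S$ the kernel has modulus at most $B(1+|\ln d|)$ and gradient at most $B/d$.

The cells within distance $2/N$ of $z$ contain at most $BN^2$ points of $Y$. These contribute at most $BN^2\ln N$ to the primed sum in absolute value. By tameness, the same bound holds for the contribution of these cells to $V\mu(z)$.

On each remaining cell the kernel oscillates by at most $B/(Nd)$. Since $\int_{d\ge1/N}d^{-1}\,d\mu\le BL\ln N$, moving mass within these cells changes the integral by at most $BN^2\ln N$. Finally, the kernel has modulus at most $B\ln N$ there, so the differences $\#(Y\cap Q)-\mu(Q)$ contribute at most $BN^2\ln N$. $\square$

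**Lemma 4.4.** *Let $f\le\ell/8$, let $\tau_1,\dots,\tau_f\in\mathbb T$, and let $m_1,\dots,m_f\ge0$ satisfy*

$$m:=\sum_jm_j\le\frac{H\ell^3}{3072f^3}.\tag{12}$$

*Let $\omega_j$ be the uniform probability measure on the circle of radius $1$ about $\tau_j$ in the cylinder. Then there is a function $v\ge0$, supported in $\{|s|<D\}$, with maximum and Lipschitz constant at most $BL$, such that*

$$\Delta v\le u\,\lceil v/u\rceil-2\pi\sum_jm_j\omega_j\tag{13}$$

*in the sense of distributions.*

*Proof.* Put $\beta=\ell/(4f)\ge2$, so that (12) reads $m\le H\beta^3/48$. The points $\tau_j$ leave a gap of length at least $8\beta$. After a translation in $t$, we may work in the strip $|t|\le\ell$ and assume that their coordinates are $it_j$ with $|t_j|\le\ell-4\beta$.

*The outer function.* For $y\ge0$ let

$$F(y)=\lceil y\rceil-y,\qquad G(y)=\int_0^y\big(F-\tfrac14\big).$$

On each interval between consecutive integers, $F$ decreases and has mean $1/2$. Hence $y/4\le G(y)\le3y/4$. Let $\Psi$ be the inverse of $y\mapsto\int_0^yG^{-1/2}$, extended by zero to the negative axis. Then $\Psi'=\sqrt{G(\Psi)}$ is Lipschitz, and for $\phi>0$,

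$$\frac{\phi^2}{16}\le\Psi(\phi)\le\frac{3\phi^2}{16},\qquad0\le\Psi'(\phi)\le\frac{3\phi}8,\qquad\Psi''=\frac{F(\Psi)}2-\frac18\quad\text{a.e.}$$

Define

$$v_1=u\,\Psi(\phi),\qquad\phi=\ell-\beta-|t|-\frac{|s|}{6\ell}.$$

This function is supported in $\{|s|<D,\ |t|<\ell\}$. Off the axes and where $\phi>0$,

$$\frac{\Delta v_1}u=\Psi+\frac{\Psi'}{3\ell}+\Big(1+\frac1{36\ell^2}\Big)\Psi''\le\Psi+\frac18+F(\Psi)-\frac18=\lceil\Psi\rceil.$$

Since $v_1$ is nonincreasing in $|s|$ and in $|t|$, the axes contribute a nonpositive measure to $\Delta v_1$. Thus $\Delta v_1\le u\lceil v_1/u\rceil$.

*The inner function.* The modified Bessel function $K_0$ satisfies $\Delta K_0(|w|)=K_0(|w|)$ for $w\ne0$. Moreover, $-K_0'(1)>1/2$ and $0<K_0(R)\le\sqrt{\pi/(2R)}\,e^{-R}$. Put

$$v_2=\sum_j2m_jK_0\big(\max(|w-it_j|,1)\big).$$

Then $\Delta v_2\le v_2-2\pi\sum_jm_j\omega_j$. As $v_2\le u\lceil v_2/u\rceil$, the function $v_2$ satisfies (13) in the strip.

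*Gluing.* Let $\mathcal R=\{|s|\le\beta^2,\ |t|\le\ell-3\beta\}$. Its interior contains the supports of the $\omega_j$. Let $w\in\partial\mathcal R$ and $R=|w-it_j|$. Either $R\ge|s|=\beta^2$, or $|t-t_j|\ge\beta$ and hence $R-|s|\ge\beta^2/(2R)$. In both cases $R^{-1/2}e^{-R}\le e^{-|s|}/\beta$, where the second case uses $\sqrt y\,e^{-y/2}\le1$. Also $\phi\ge\beta$ on $\partial\mathcal R$. Therefore

$$v_2\le\frac{\sqrt{2\pi}\,m}{\beta}\,e^{-|s|}<\frac{H\beta^2}{16}\,e^{-|s|}\le v_1\qquad\text{on }\partial\mathcal R.$$

Set $v=v_2$ in $\mathcal R$ and $v=\min(v_1,v_2)$ outside $\mathcal R$. Then $v=v_2$ in a neighbourhood of $\mathcal R$, and $v$ vanishes near $|t|=\ell$, so it is defined on the cylinder.

Outside $\mathcal R$, inequality (13) passes to the minimum by the usual argument for Kato's inequality. Namely, the function

$$\tfrac12\Big(v_1+v_2-\sqrt{(v_1-v_2)^2+\eta^2}\Big)$$

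is concave and increasing in $(v_1,v_2)$. Its Laplacian is therefore at most the combination of $u\lceil v_1/u\rceil$ and $u\lceil v_2/u\rceil$ weighted by its two partial derivatives. As $\eta\to0$, this combination tends boundedly to $u\lceil v/u\rceil$.

The bounds on $v$ and its gradient follow from the formulas, since $H\le BL$ and $m\le BL$. $\square$

*Proof of Theorem 4.2.* (i) Let

$$r_0(z)=\frac{\prod_a(z-a)}{z^{k'}-1},\qquad r(z)=\frac{(z-z_*)(z-1/z_*)}{(z-1)^2}\,r_0(z),$$

where $a$ runs over the centres. The centres sample $\mu_+$, the $k'$-th roots of unity sample $\mu_-$, and both measures are tame. If $\xi$ belongs to the cluster of $a$, then $u(\xi)=u(a)$. Lemma 4.3 and (11) give

$$\ln|r_0(\xi)|\le u(a)-L+BN^2\ln N+\ln(\pi N\varrho_a)\le-L.$$

Hence $|r(\xi)|\le BN^2e^{-L/2}\le e^{-L/3}\le e^{-\sqrt k}$. The function $r$ also vanishes at $z_*$ and $1/z_*$. Adding trivial steps with $a_j=\sigma_j=1$ makes it a real $k$-step scheme.

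(ii) Take $c=10^{-4}c_0^2$. Let $\tilde r$ have the shifts $\tau_j$ with multiplicities $m_j$. For large $k$, the hypotheses of Lemma 4.4 hold, because $H\ell\ge k/2$. We may assume that $|\tilde r|\le1$ on $\Lambda$.

With $v$ from that lemma, define the positive measures

$$\nu_+=\frac{u\lceil v/u\rceil}{2\pi}\,ds\,dt,\qquad\nu_-=\nu_+-\frac{\Delta v}{2\pi}-\sum_jm_j\omega_j.$$

They satisfy

$$\nu_+(S)=\nu_-(S)+m,\qquad v=V\nu_+-V\nu_--\sum_jm_jV\omega_j.\tag{14}$$

The measure $\nu_+$ is tame because its density is at most $BL$. For a disc of radius $\varrho\le1$, test the definition of $\nu_-$ against a cutoff function supported in the doubled disc. Since $|\nabla v|\le BL$, the disc has $\nu_-$-mass at most $BL\varrho$. Larger discs are handled by covering, so $\nu_-$ is tame as well.

For each cell put $n_Q=\sup_Q\lceil v/u\rceil$. Then $n_Q\le B\le N$ and $\nu_+(Q)\le n_Q\mu_+(Q)$. We can therefore choose $\lceil\nu_+(Q)\rceil$ points of $\Lambda$ in $Q$, taking at most $n_Q$ from each cluster. Let $Y$ be the set of all chosen points. Let $Z$ consist of $\lfloor\nu_-(Q)\rfloor$ points of $Q\setminus\Lambda$ from each cell. Then $Y$ samples $\nu_+$, $Z$ samples $\nu_-$, and $\#Z+m\le\#Y\le BL$.

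Put

$$\Phi(z)=\frac{\prod_{\xi\in Y}(1-\xi/z)}{\prod_{\zeta\in Z}(1-\zeta/z)\prod_j(1-\tau_j/z)^{m_j}}.$$

The rational function $\tilde r/\Phi$ equals $1$ at infinity and is finite at $0$. Its only possible poles are simple ones in $Y$. Thus

$$\frac{\tilde r(z)}{\Phi(z)}=1+\sum_{\xi\in Y}\frac{\tilde r(\xi)}{\Phi'(\xi)(z-\xi)}.\tag{15}$$

Let $\xi\in Y$ lie in the cell $Q$ and in the cluster of $a$. The number $\xi\Phi'(\xi)$ is obtained from $\Phi(\xi)$ by deleting the vanishing factor. We estimate the other factors as follows.

- At most $n_Q-1$ other points of $Y$ lie within $N^{-5}$ of $\xi$. They belong to the same cluster, and each contributes a factor of modulus at least $\varrho_a/\ell$.
- Points of $Z$ within $N^{-5}$ of $\xi$ only increase the modulus.
- By subharmonicity, $\ln|1-\tau_j/\xi|\le V\omega_j(\xi)$.

Lemma 4.3 and (14) now give

$$\ln|\xi\Phi'(\xi)|\ge v(\xi)-BN^2\ln N-(n_Q-1)\big(u(a)+N^{5/2}+\ln\ell\big).$$

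Since $u\ge L$, the function $v/u$ has Lipschitz constant at most $B$. Hence

$$(n_Q-1)u(a)\le u(\xi)\sup_Q(v/u)\le v(\xi)+BN^2.$$

It follows that $\ln|\xi\Phi'(\xi)|\ge-BN^{5/2}=-o(L)$.

Finally, evaluate (15) at $z_*=e^{L/2}$. All points of $S$ satisfy $|z|\le B$. So the sum has modulus at most $e^{-L/2+o(L)}$, and $|\Phi(z_*)-1|\le BLe^{-L/2}$. Therefore $|\tilde r(z_*)-1|\le e^{-L/3}\le e^{-\sqrt k}$. Since $z_*\in sp(U)$, this proves (ii). $\square$

**Remark 4.5.** Theorem 4.2 shows that the order $k\ln k$ is sharp for every fixed tolerance $\varepsilon\in(0,1/2]$, even if any fixed number of factorizations is allowed. Because $U$ is normal, the same conclusion holds for the Euclidean norm of the iteration matrix. The matrices are extremely ill-conditioned. They establish the order of the bound and are not meant as numerical test problems.

## 5. Conclusions

The replacement of CRI by ICCRI is an instance of a general principle. On every nonsingular complex system, a real $k$-step splitting scheme with spectral radius at most $1/2$ can be matched by a scheme with one real coefficient matrix. In the worst case this takes $\Theta(k\ln k)$ steps. For symmetric $W$ and $T$ with $T$ positive semi-definite, $2k-1$ steps suffice up to a factor $2$ in the spectral radius. For symmetric $W$ and $T$ with positive definite coefficient matrices, no extra step is needed.

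We have not determined the best constants in Theorems 2.1 and 3.1, and we have not studied the effect of rounding errors or inexact solves.
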